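\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{On the synaptic cost of representing Hopfield Networks by Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hopfield network with $N$ neurons and $P$ patterns has the same equilibrium distribution as the visible layer of a Hybrid Boltzmann Machine (HBM) with $P$ analog hidden units and $NP$ synapses.
We ask how many synapses are needed when the hidden units and their wiring may be chosen freely, for binary patterns and $\log N\ll P\le N$.
\newline
We show that two interacting hidden layers reproduce the network exactly with $(3+o(1))NP/\log_2N$ synapses, and up to a vanishing total variation error with $(1+o(1))NP/\log_2N$.
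For typical random patterns, at any fixed temperature, every HBM with vanishing error has at least $(1-o(1))NP/\log_2(NP^2)$ synapses, whatever its architecture and its real weights.
This gives the order of the cost in the whole range, and its leading constant, for vanishing error, when $P=N^{o(1)}$.
\newline
The saving requires the hidden units to interact.
Without interactions, order $NP$ synapses are necessary for $P\le\sqrt N/\log N$.
If the weights are polynomially bounded, this remains true for $P\le N/\log^2N$, and order $NP/(\log N)^{2/3}$ synapses are necessary up to $P=N$.
\end{abstract}

\section{Introduction}

A probability distribution can be generated by many different networks, and a basic task in Machine Learning is to find a small one.
A natural measure of size is the number of connections, since each of them must be built in a physical device and visited in a simulation.
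Hidden units can lower this number, because a single unit mediates an interaction between all pairs of its neighbours.

The Hopfield model \cite{hopfield} is a well known example.
Barra, Bernacchia, Santucci and Contucci \cite{BBSC} showed that it is the marginal of a Hybrid Boltzmann Machine (HBM), with $N$ binary visible units and one Gaussian hidden unit for each of the $P$ patterns.
They observed that this replaces $N(N-1)/2$ synapses by $NP$.
They also coupled two hidden layers by weak random synapses, and argued that the coupling disturbs retrieval.
The mapping has since been extended to general priors \cite{BGST} and correlated patterns \cite{SZ}, and used to compute the free energy for Gaussian patterns \cite{CCM}.
These works keep a dense matrix of $NP$ weights.
The size of machines with binary hidden units has been studied extensively \cite{montufar},\cite{RD}, but we know of no work on the least number of synapses of an HBM that represents a given Hopfield network.

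Here we determine this number, up to a constant factor, for random binary patterns with $\log N\ll P\le N$.
It is of order $NP/\log N$, and it is attained by the architecture of \cite{BBSC} with two interacting hidden layers (Theorems \ref{upper} and \ref{general}).
If a vanishing error is allowed and $P=N^{o(1)}$, it is asymptotically $NP/\log_2N$.
Machines with non-interacting hidden units and polynomially bounded weights are worse by a diverging factor throughout the range (Theorem \ref{restricted}).

The closest earlier results concern directed circuits (see \cite{JS} for a survey).
Lupanov \cite{lupanov} saved a logarithm in the computation of Boolean linear forms by tabulating short sums, and Pippenger \cite{pippenger} found sharp asymptotics.
That a synapse can carry logarithmically many bits through its position is also known in the theory of associative memories \cite{KPS}.
Our approximate construction is Lupanov's table.
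However, each unit of a Boltzmann Machine fluctuates, and the fluctuations of a shared unit couple the neurons that read it.
Exact equivalence needs a further device that removes these couplings.

Neither of our lower bounds follows from the usual count of circuits.
For general machines, the standard estimate on polynomial sign patterns lets each real weight carry about as much information as the position of its synapse.
We reduce this allowance to $\log_2P+O(1)$ bits, which gives the sharp constant.
For non-interacting hidden units, the wirings that we exclude far outnumber the sets of patterns.
The nearest result is the depth-two bound of Alon, Karchmer and Wigderson \cite{AKW} for the matrix of inner products modulo two of \emph{all} $N=2^P$ binary vectors.
Here $N$ may be as small as $P$, and we show that a sparse machine for $N$ random neurons would extend to exponentially many.

\section{Sparse equivalence of HBM and Hopfield networks}

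An HBM has visible units $\sigma\in\{\pm1\}^N$, any finite number of analog hidden units $z$, and the Hamiltonian
\begin{equation}
H(\sigma,z)=\tfrac12z^T\Lambda z-\sigma^TWz ,
\end{equation}
where $\Lambda$ is symmetric and positive definite.
Its \emph{synapses} are the nonzero entries of $W$ and the nonzero entries of $\Lambda$ above the diagonal.
Integrating $e^{-\beta H}$ over $z$ gives the distribution of the visible units,
\begin{equation}
\pi_K(\sigma)\propto\exp\Big(\frac\beta2\sigma^TK\sigma\Big),\qquad K=W\Lambda^{-1}W^T .
\end{equation}
Rescaling the hidden units changes neither $K$ nor the wiring.
By the \emph{weights} of a machine we mean the values of its synapses after the diagonal of $\Lambda$ has been scaled to one.
The machine is \emph{restricted} if $\Lambda$ is diagonal.
A direct connection between two visible units amounts to a hidden unit with two synapses, so diluted Hopfield networks are covered as well.

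The patterns are the columns of $\xi\in\{\pm1\}^{N\times P}$, and $\xi_i\in\{\pm1\}^P$ is the row of site $i$.
The Hopfield network is $\pi_J$, with $J=\xi\xi^T/N$.
A machine is \emph{equivalent} to it if $K_{ij}=J_{ij}$ for all $i\ne j$, so that $\pi_K=\pi_J$ at every temperature.
It is \emph{$\delta$-equivalent} at a given $\beta$ if the total variation distance between $\pi_K$ and $\pi_J$ is at most $\delta$.
The machine of \cite{BBSC} is the restricted one with weights $W=\xi/\sqrt N$.

Disconnected sets of hidden units contribute additively to $K$.
We therefore split the patterns into groups of $k=\lfloor\log_2N-2\log_2\log_2N\rfloor$ and build one set of hidden units per group; a last, smaller group is treated in the same way.
Within a group, site $i$ has a \emph{type} $x_i\in\{\pm1\}^k$, formed by its $k$ pattern entries.

First, take $z\in\R^k$ and one unit $\tau_x$ for each possible type $x$, with
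\begin{equation}\label{table}
H=\frac12|z|^2+\frac\lambda2\sum_x(\tau_x-x\cdot z)^2-\frac1{\sqrt N}\sum_i\sigma_i\tau_{x_i},\qquad\lambda\ge1 .
\end{equation}
Since $\sum_xxx^T$ is diagonal, there are no synapses within either hidden layer, and the total is $N+k2^k$.
In the variables $z$ and $\tau_x-x\cdot z$ the quadratic part is diagonal, and we find
\[
NK_{ij}=x_i\cdot x_j+\lambda^{-1}\mathbf 1\{x_i=x_j\}.
\]
The second term comes from the fluctuations of the shared units.
It can be made arbitrarily small, but it does not vanish.

Next, we remove this term.
Arrange the sites on a line so that equal types are consecutive.
Whenever a type occurs an odd number of times, insert one dummy site of that type, with $\sigma=0$.
Label the resulting sites $l=1,\dots,n$, where $n\le N+2^k$.
Take hidden units $z\in\R^k$ and $\tau_1,\dots,\tau_n$, set $\tau_0=0$, and define
\begin{equation}\label{chain}
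H=\frac12|z|^2+\frac12\sum_{l=1}^n(\tau_l-\tau_{l-1}-x_l\cdot z)^2-\frac1{\sqrt N}\sum_{l=1}^n\sigma_l(\tau_l-\tau_{l-1}).
\end{equation}
The invertible change of variables $\zeta_l=\tau_l-\tau_{l-1}-x_l\cdot z$ gives
\[
H=\frac12|z|^2+\frac12|\zeta|^2-\frac1{\sqrt N}\sum_l\sigma_l(x_l\cdot z+\zeta_l).
\]
Each neuron now has its own independent noise, so $NK_{ij}=x_i\cdot x_j$ for all $i\ne j$.

In the original variables the machine is sparse.
Indeed, summing by parts with $x_{n+1}=0$,
\[
\sum_l(\tau_l-\tau_{l-1})\,x_l\cdot z=\sum_l\tau_l\,(x_l-x_{l+1})\cdot z .
\]
Thus $z$ is connected only to the last unit of each type, and this unit has an even label.
The couplings among the $z$ come from the term $\frac12z^T\Gamma z$, with $\Gamma=\sum_lx_lx_l^T$.
We cancel them by introducing $k$ more units $\tau'$ and adding
\[
\tfrac12\big|\tau'-(\|\Gamma\|I-\Gamma)^{1/2}z\big|^2
\]
to Eq.(\ref{chain}), where $\|\cdot\|$ is the operator norm.
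This does not change $K$.
The hidden units now form two layers without internal connections: $z$ with the odd $\tau_l$, and $\tau'$ with the even $\tau_l$.
The number of synapses is at most $2N+n+k2^k+k^2=(3+o(1))N$.

In both constructions the diagonal entries of $\Lambda$ are at least one, so all weights have modulus at most one.
Summing over the groups, we have proved the following.

\begin{theorem}\label{upper}
Let $P/\log N\to\infty$.
Every Hopfield network with binary patterns has an equivalent HBM with at most $(3+o(1))NP/\log_2N$ synapses.
For all $\beta,\delta>0$ it has a $\delta$-equivalent HBM with at most $(1+o(1))NP/\log_2N$ synapses.
Both machines have two interacting hidden layers and weights in $[-1,1]$, and the terms $o(1)$ depend only on $N$ and $P$.
\end{theorem}

For exact equivalence it matters that the patterns are binary.
For standard Gaussian patterns and $N\ge2P+1$, a dimension count shows that the minimum is almost surely $NP-P(P-1)/2$.
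To see this, write $\xi=LO$, with $O$ orthogonal and $L$ lower trapezoidal with positive diagonal.
The restricted machine $W=L/\sqrt N$ has the stated size.
The free entries of $L$ have a joint density, so they are almost surely algebraically independent over $\mathbb Q$.
They are algebraic functions of $J$ by the Cholesky formulas.
The diagonal of $J$ is in turn a rational function of the other entries, since $J_{ii}=J_{iB}J_{AB}^{-1}J_{Ai}$ for disjoint sets $A,B$ of $P$ sites other than $i$.
Hence the entries of $L$ are algebraic over the weights of any equivalent machine, which must be at least as numerous.

\section{Synaptic cost of HBM}

From now on the entries of $\xi$ are independent uniform signs, $\beta>0$ is fixed, and
\begin{equation}\label{range}
N\to\infty,\qquad P/\log N\to\infty,\qquad P\le N .
\end{equation}
An event is \emph{typical} if its probability tends to one.
For example, $\|\xi\|\le3\sqrt N$ is typical \cite{geman}, since $\xi$ is part of a square matrix of independent signs.
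We write $\|\cdot\|_F$ for the Frobenius norm.
The letters $c,C$ denote positive constants, which depend only on their subscripts and may change from line to line.

Both lower bounds start from the fact that close distributions have close couplings on most sites.
This holds at every temperature, and it is proved in Appendix 1 by means of the mapping of \cite{BBSC}.

\begin{lemma}\label{couplings}
For every $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon,\beta)>0$ with the following property.
If $\|\xi\|\le3\sqrt N$ and a machine is $\delta$-equivalent, then some set $A$ of at least $(1-\epsilon)N$ sites satisfies
\begin{equation}\label{close}
\sum_{i,j\in A,\ i\ne j}(NK_{ij}-\xi_i\cdot\xi_j)^2\le\epsilon N^2 .
\end{equation}
\end{lemma}

\subsection{Machines with arbitrary interactions}

\begin{theorem}\label{general}
Assume (\ref{range}).
For every $\gamma\in(0,1)$ there is $\delta=\delta(\gamma,\beta)>0$ such that, typically, every $\delta$-equivalent HBM has at least
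\[
(1-\gamma)\frac{NP}{\log_2(NP^2)}
\]
synapses.
In particular, if $P=N^{o(1)}$ and $0<\delta_N\to0$, the least number of synapses of a $\delta_N$-equivalent HBM is typically $(1+o(1))NP/\log_2N$.
\end{theorem}

The second statement follows from the first and Theorem \ref{upper}.
To prove the first, we read the patterns from a few columns of $K$.
The next lemma, proved in Appendix 2, bounds the information that real weights can put into these columns.
A \emph{wiring} is a list of positions for the synapses, where zero weights are allowed.

\begin{lemma}\label{cover}
Fix a wiring with $S$ synapses and $2S$ hidden units, sets of sites $I,B$ with $|B|\le m$, and $R,r>0$.
The submatrices $NK_{IB}$ of Frobenius norm at most $R$, taken over all machines with this wiring, can be covered by at most
$\big[e(2m+1)(1+R/r)^2\big]^S$ balls of radius $2r$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{general}]
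Let $S=\lfloor(1-\gamma)NP/\log_2(NP^2)\rfloor$, so that $S\ge N$ for large $N$.
After deleting or adding isolated hidden units, a machine with at most $S$ synapses has exactly $2S$ hidden units.
There are at most $4S^2$ positions for a synapse, and hence at most $(4eS)^S$ wirings to consider.

Fix $\epsilon\in(0,1/100)$, to be chosen at the end, and let $m=\lceil\epsilon P\rceil$.
Fix $\lfloor N/m\rfloor\ge N/(2m)$ disjoint blocks of $m$ sites.
Call a block \emph{separating} if, for all $x,x'\in\{\pm1\}^P$ at Hamming distance at least $\epsilon P$, at least half of its sites $j$ satisfy
\[
|\xi_j\cdot(x-x')|\ge\kappa\sqrt P .
\]
The inner product is twice a simple random walk with at least $\epsilon P$ steps, so a given site fails with probability at most $p=C(\kappa+P^{-1/2})/\sqrt\epsilon$.
A block fails with probability at most $4^P2^mp^{m/2}$, which is below $e^{-P}$ for small $\kappa=\kappa(\epsilon)$ and large $P$.
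By (\ref{range}), all blocks are typically separating.

Suppose that $\|\xi\|\le3\sqrt N$ and that a machine with at most $S$ synapses satisfies Eq.(\ref{close}).
For a block $B$ put $I=A\setminus B$ and $B'=A\cap B$, and let $\xi_I,\xi_{B'}$ be the corresponding sets of rows of $\xi$.
By Markov's inequality, the conditions
\[
|B'|\ge\tfrac34m,\qquad\|NK_{IB'}-\xi_I\xi_{B'}^T\|_F^2\le Nm
\]
fail for fractions at most $8\epsilon$ and $2\epsilon$ of the blocks, respectively.
Choose a block satisfying both.
Since $\|\xi_I\xi_{B'}^T\|_F\le3\sqrt{NmP}$, we can apply Lemma \ref{cover} with
\[
R=4\sqrt{NmP},\qquad r=\frac\kappa{12}\sqrt{\epsilon NmP}.
\]
For large $P$ we have $\sqrt{Nm}\le r$.
Therefore
\begin{equation}\label{centre}
\|\xi_I\xi_{B'}^T-Y\|_F\le3r
\end{equation}
for some $Y$ in a list of at most $(C_\epsilon P)^S$ matrices.
The list depends on the wiring, on $A$ and on $B$, but not on $\xi$.

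Now fix $A,B,Y$, and condition on the rows in $B$, assumed separating.
If Eq.(\ref{centre}) holds, all but $\epsilon N$ sites $i\in I$ satisfy
\[
|\xi_{B'}\xi_i-Y_i|^2<\frac{9r^2}{\epsilon N}=\frac{\kappa^2mP}{16}.
\]
Two values $x,x'$ of $\xi_i$ satisfying this inequality have $|\xi_{B'}(x-x')|^2<\kappa^2mP/4$.
Their Hamming distance is then less than $\epsilon P$, because otherwise at least $m/4$ sites of $B'$ would each contribute $\kappa^2P$.
So at least $(1-4\epsilon)N$ of the independent rows outside $B$ lie in prescribed sets of size at most $2^{h(\epsilon)P}$, where $h$ is the binary entropy in bits.
This has probability at most $2^N2^{-(1-4\epsilon)(1-h(\epsilon))NP}$.

For large $N$, the number of choices of the wiring, $A$, $B$ and $Y$ is at most
\[
N2^N(C_\epsilon SP)^S\le N2^N(NP^2)^S\le N2^N2^{(1-\gamma)NP}.
\]
We choose $\epsilon$ with $(1-4\epsilon)(1-h(\epsilon))>1-\gamma$, and take $\delta$ from Lemma \ref{couplings}.
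The union bound then tends to zero.
\end{proof}

\subsection{Analysis of non-interacting hidden units}

\begin{theorem}\label{restricted}
Assume (\ref{range}).
There is $\delta=\delta(\beta)>0$ for which the following hold typically.
\begin{enumerate}
\item[(i)] For fixed $\ell\ge0$, every $\delta$-equivalent restricted HBM with weights in $[-N^\ell,N^\ell]$ has at least $c_\ell NP/\Delta$ synapses, where
\[
\Delta=\max\Big\{1,\Big(\frac{P\log^2N}N\Big)^{1/3}\Big\}\le(\log N)^{2/3}.
\]
\item[(ii)] If $P\le\sqrt N/\log N$, every $\delta$-equivalent restricted HBM, with arbitrary real weights, has at least $cNP$ synapses.
\end{enumerate}
\end{theorem}

A restricted machine expresses $\xi_i\cdot\xi_j$ as an inner product of sparse vectors.
Given an integer $1\le s\le P$, define a \emph{profile} to be a pair $(x,a)$, where $x\in\{\pm1\}^P$ and $a\in\R^{N^2}$ has at most $s$ nonzero entries.
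Two profiles $(x,a)$ and $(y,b)$ are \emph{compatible} if
\begin{equation}\label{compatible}
|x\cdot y|\le30\sqrt P\qquad\text{and}\qquad|a\cdot b-x\cdot y|\le1 .
\end{equation}

Take $\delta$ from Lemma \ref{couplings} with $\epsilon=1/100$.
Suppose that $\|\xi\|\le3\sqrt N$ and that a $\delta$-equivalent restricted machine has at most $sN/100$ synapses.
We may assume that it has $N^2$ hidden units and $\Lambda=I$.
Let $a_i$ be $\sqrt N$ times the $i$-th row of $W$, replaced by zero if that row has more than $s$ nonzero entries.
Then, for large $N$,
\begin{equation}\label{ninety}
(\xi_i,a_i)\text{ and }(\xi_j,a_j)\text{ are compatible for at least }0.9N^2\text{ ordered pairs }(i,j).
\end{equation}
This is true even with tolerance $1/2$ in place of $1$ in Eq.(\ref{compatible}).
Indeed, sites outside $A$ and replaced rows each spoil a fraction at most $0.02$ of the pairs, and the diagonal spoils $1/N$.
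Errors above $1/2$ spoil at most $0.04$, by Eq.(\ref{close}).
The first condition fails for at most $0.01$, because $\|\xi\xi^T\|_F^2\le9N^2P$.

It therefore suffices to show that, typically, Eq.(\ref{ninety}) has no solution for a suitable $s$.
We call a finitely supported distribution of profiles \emph{spread} if every value of $x$ has probability at most $2^{-0.9P}$.
In Appendix 3 we prove that such profiles are rarely compatible.

\begin{lemma}\label{rare}
There are absolute constants $c_0,C_0>0$ such that, if $P^{-1/2}\le\eta\le1$ and $s\log(e/\eta)\le c_0P$, two independent profiles with spread distributions are compatible with probability at most $C_0\eta$.
\end{lemma}

The $N$ profiles of one machine are far too few to be spread.
For part (i) we collect the profiles of the machines of many different $\xi$, and make them nearly independent by the conditioning argument of \cite{montanari},\cite{RT}.
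We write $\Ent$ for Shannon entropy, with natural logarithms.

\begin{proof}[Proof of (i)]
Let $s=\lfloor c'P/\Delta\rfloor$, where $c'\le\min\{1,c_0\}$ will be chosen below; note that $s\to\infty$.
Round the entries of each $a_i$ towards zero to multiples of $N^{-\ell-2}$.
Inner products change by at most $2/\sqrt N$, so Eq.(\ref{ninety}) still holds.
The profiles now lie in a fixed set of size at most $e^d$, with $d=P+C_\ell s\log N$.

Let $\mathcal B$ be the set of $\xi$ for which Eq.(\ref{ninety}) has a solution in this set, and fix one solution for each $\xi\in\mathcal B$.
Suppose that $\mathcal B$ has probability at least $2^{-N}$.
Draw $\xi$ uniformly from $\mathcal B$, and let $u_1,u_2,\dots$ be the profiles of independent uniformly chosen sites.
This sequence is exchangeable.
With $h_t=\Ent(u_{t+1}\mid u_1,\dots,u_t)\in[0,d]$, the mutual information of $u_{t+1}$ and $u_{t+2}$ given $u_1,\dots,u_t$ is thus $h_t-h_{t+1}$.
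These differences telescope, so there is an integer $0\le t\le NP/(500d)$ with
\begin{equation}\label{info}
\iota:=h_t-h_{t+1}\le\frac{500d^2}{NP}\le C_\ell\Big(1+\frac{s^2\log^2N}{NP}\Big)\le C_\ell\Delta .
\end{equation}
The constant does not depend on $c'$.

Put $\mathcal F=(u_1,\dots,u_t)$, which has entropy at most $NP/500$.
The first component $x$ of $u_{t+1}$ satisfies
\[
\Ent(x\mid\mathcal F)\ge\frac1N\sum_i\Ent(\xi_i\mid\mathcal F)\ge\frac1N\Ent(\xi\mid\mathcal F)\ge(P-1)\log2-\frac P{500}.
\]
Call a value of $x$ \emph{heavy} if its probability given $\mathcal F$ exceeds $2^{-0.95P}$.
There are at most $2^{0.95P}$ heavy values, so
\[
\Ent(x\mid\mathcal F)\le\big(1+P-0.05P\Pr(x\text{ is heavy})\big)\log2 .
\]
It follows that $x$ is heavy with probability at most $0.1$ for large $P$.
By Eq.(\ref{ninety}), with probability at least $0.7$ the profiles $u_{t+1},u_{t+2}$ are compatible and neither has a heavy first component.

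Let $q$ be the probability of the same event when the two profiles are drawn independently given $\mathcal F$.
The relative entropy of the true joint law with respect to this one is $\iota$.
Data processing gives $\iota\ge0.7\log(1/q)-\log2$, so $q\ge e^{-2(\iota+1)}$.
Fix a value of $\mathcal F$ for which the conditional probability is at least $q$.
In the conditional distribution, replace each profile with heavy $x$ by a profile with uniform $x$ and $a=0$.
The resulting distribution is spread, and two independent samples from it are compatible with probability at least $q$.

Lemma \ref{rare} with $\eta=\max\{P^{-1/2},e^{1-c_0P/s}\}$, together with Eq.(\ref{info}), now yields
\[
\min\{\log P,\ P/s\}\le C_\ell\Delta .
\]
On the other hand, $P/s\ge\Delta/c'$.
Also $(\log P)/\Delta\to\infty$, since $P\to\infty$ and $\Delta>1$ forces $P>N/\log^2N$.
For small $c'$ and large $N$ this is a contradiction, so $\mathcal B$ has probability less than $2^{-N}$.
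\end{proof}

\subsection{Weights of unbounded size}

Without a bound on the weights, the profiles cannot be rounded to a small fixed set.
We use instead a small sample of profiles as a test for all others, as is done in property testing \cite{GGR}.
We need three standard facts.

\begin{enumerate}
\item[(a)] Any $n$ real polynomials of degree at most $D$ in $v$ variables realize at most $(CDn)^v$ sign vectors in $\{-,0,+\}^n$ \cite{warren},\cite{PR}.
\item[(b)] For a class of sets of VC dimension at most $v$ and any finitely supported distribution, some sample of $Cv$ points gives the probability of every set within $0.01$ \cite[Section 8.3]{vershynin}.
\item[(c)] The signs of the minors of a real matrix determine which sign vectors occur in its column space \cite[Chapter 3]{matroids}.
\end{enumerate}

\begin{proof}[Proof of (ii)]
Let $s=\lfloor c'P\rfloor$, with $c'$ a small absolute constant.
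To each profile $(x,a)$ associate the set of profiles compatible with it.
Once $x$ and the support of $a$ are fixed, the trace of this set on $m$ given profiles is determined by the signs of $2m$ affine functions of $s$ variables.
By (a) there are at most $2^P(CN^2m)^s$ traces in all.
The class therefore has VC dimension at most $CP\log N$.
Fix a sample size $m\le CP\log N$ as in (b).

For a sample of profiles $(y_j,b_j)$, $j\le m$, define
\[
F(x)=\max_a\frac1m\#\{j:\ (x,a)\text{ is compatible with }(y_j,b_j)\},
\]
where the maximum is over all $a$ with at most $s$ nonzero entries.
We count the functions $F$ that can arise.
There are at most $2^{mP}N^{2ms}$ choices for the $y_j$ and for sets of size $s$ supporting the $b_j$, after which $ms$ real variables remain.
For each $x$, form the matrix with the $2m+1$ rows $(b_j,\,-x\cdot y_j\pm1)$ and $(0,1)$.
Compatibility with the sample is read from the signs of this matrix applied to $(a,1)$.
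Applying (c) to each possible support of $a$ together with the last column, we see that $F(x)$ is determined by the signs of the minors of order at most $s+1$.
Over all $x$, these are at most $e^{CP\log N}$ polynomials of degree at most $s+1$.
By (a), the number of functions $F$ is at most
\[
\exp(CmsP\log N)\le\exp(CsP^2\log^2N)\le\exp(CsN)\le2^{0.01NP}
\]
for small $c'$.

A fixed subset of $\{\pm1\}^P$ with fewer than $2^{0.9P}$ elements contains half of the rows of $\xi$ with probability at most $2^{N-0.05NP}$.
Each $F$ takes at most $m+1$ values.
Hence, typically, every set $\{F\ge f\}$ that contains at least half of the rows has at least $2^{0.9P}$ elements.

Assume this, and suppose that Eq.(\ref{ninety}) holds.
Let $\nu_0$ be the empirical distribution of the $N$ profiles.
Write $e(\nu,\nu')$ for the probability that independent samples from $\nu$ and $\nu'$ are incompatible.
We claim that for every finitely supported $\nu$ there is a spread $\nu'$ with
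\begin{equation}\label{extend}
e(\nu',\nu)\le2e(\nu_0,\nu)+0.02 .
\end{equation}
Indeed, choose a sample for $\nu$ as in (b), and let $F$ be its function.
By Markov's inequality, at least half of the rows lie in
\[
X=\{x:\ F(x)\ge1-2e(\nu_0,\nu)-0.01\},
\]
so $|X|\ge2^{0.9P}$.
Let $\nu'$ be the law of $(x,a(x))$, where $x$ is uniform on $X$ and $a(x)$ attains the maximum in $F(x)$.
Using (b) once more gives Eq.(\ref{extend}).

Since $e(\nu_0,\nu_0)\le0.1$, there is a spread $\nu_1$ with $e(\nu_1,\nu_0)\le0.22$.
Since $e$ is symmetric, there is then a spread $\nu_2$ with $e(\nu_2,\nu_1)\le0.46$.
This contradicts Lemma \ref{rare}, applied with a fixed $\eta$ such that $C_0\eta<1/2$, if $c'$ is small enough.
\end{proof}

\section{Conclusions}

For random binary patterns with $\log N\ll P\le N$, the smallest HBM equivalent to a Hopfield network has order $NP/\log N$ synapses.
With a vanishing error and $P=N^{o(1)}$, each synapse of an optimal machine accounts asymptotically for $\log_2N$ pattern entries.
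This information is stored in the wiring, so the number of bits needed to describe the machine is not reduced.

The results also give a constructive role to the interaction between hidden layers.
In \cite{BBSC} a random interaction appears as a disturbance.
An interaction adapted to the patterns leaves the Hopfield energy unchanged up to a constant, and saves a diverging factor over every restricted machine with polynomially bounded weights.
This factor is of order $\log N$ for $P\le N/\log^2N$, and at least of order $(\log N)^{1/3}$ up to $P=N$.

Several questions remain open.
We have not found the leading constant for exact equivalence, which lies between $1$ and $3$ when $P=N^{o(1)}$, nor the constant for vanishing error when $P$ is a power of $N$.
For restricted machines, our bounds match in order only in the ranges $P\le N/\log^2N$ (polynomially bounded weights) and $P\le\sqrt N/\log N$ (arbitrary weights).
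Finally, all our statements concern equilibrium.
The long chains in Eq.(\ref{chain}) relax slowly, and we do not know whether the saving is compatible with a fast dynamics.

\section*{Appendix 1}

In this appendix we prove Lemma \ref{couplings}.
Realize $\pi_J$ as the marginal of the restricted machine $W=\xi/\sqrt N$, $\Lambda=I$.
Given $\sigma$, the vector $z$ is Gaussian with mean $\xi^T\sigma/\sqrt N$ and covariance $\beta^{-1}I$.
Given $z$, the spins are independent, with fields $g=\beta\xi z/\sqrt N$.
Since $\|J\|\le9$ and $\mathrm{tr}\,J=P\le N$,
\[
\E|g|^2=\beta^2\E|J\sigma|^2+\beta\,\mathrm{tr}\,J\le MN,\qquad M=81\beta^2+\beta .
\]
With probability at least $1/2$ we have $|g|^2\le2MN$.
In that case the set $A(z)=\{i:g_i^2\le2M/\epsilon\}$ has at least $(1-\epsilon)N$ sites.

Let $Q=\log(\pi_K/\pi_J)$, which equals $\beta\sum_{i<j}(K_{ij}-J_{ij})\sigma_i\sigma_j$ plus a constant.
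We have $\E|e^Q-1|\le2\delta$ and $|e^Q-1|\ge\frac12\min\{|Q|,1\}$, so $\E\min\{|Q|,1\}\le4\delta$.
We can therefore fix $z$ with $|g|^2\le2MN$, and the spins outside $A=A(z)$, so that the conditional expectation $\E'$ satisfies
\[
\E'\min\{|Q|,1\}\le8\delta .
\]
The remaining spins are independent, and each takes both values with probability at least $c_{\epsilon,\beta}$.

Put $V=(\E'Q^2)^{1/2}$.
Hypercontractivity for polynomials of degree two in such spins gives $\E'Q^4\le C_{\epsilon,\beta}V^4$ \cite[Chapter 10]{odonnell}.
By the Paley--Zygmund inequality, $|Q|\ge V/2$ with conditional probability at least $c_{\epsilon,\beta}$.
Hence $V\le C_{\epsilon,\beta}\delta$ when $\delta$ is small.
Expanding $Q$ in products of centred spins, which are orthogonal, we also have
\[
V^2\ge\beta^2\sum_{i,j\in A,\ i<j}(K_{ij}-J_{ij})^2\,\mathrm{Var}'(\sigma_i)\mathrm{Var}'(\sigma_j).
\]
The variances are bounded below, so Eq.(\ref{close}) follows for small $\delta$.

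\section*{Appendix 2}

In this appendix we prove Lemma \ref{cover}.
Scale the diagonal of $\Lambda$ to one, and allow the weights $w$ to range over $\mathbb C^S$.
On the set $\det\Lambda(w)\ne0$, the map $w\mapsto NK_{IB}$ is rational.
The closure of its image is an irreducible affine variety $\mathcal Y$, of some dimension $k\le S$ and degree $D$.

We first bound $D$.
Over a dense open subset of $\mathcal Y$, the fibres of the map are nonempty and have dimension $S-k$.
A generic system of $k$ affine equations cuts $\mathcal Y$ in $D$ distinct points, all in this subset.
A generic system of $S-k$ affine equations in $w$ then cuts each of the $D$ fibres in a finite nonempty set.

Introduce as further unknowns the $n=2S|B|$ entries of a matrix $U$, subject to
\[
\Lambda(w)U=W_B(w)^T .
\]
Where $\det\Lambda\ne0$, this determines $U$, and $K_{IB}=W_I(w)U$.
Altogether we have $S+n$ equations in $(w,U)\in\mathbb C^S\times\mathbb C^n$, each of degree at most one in $w$ and at most one in $U$.
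Since $\det\Lambda\ne0$ is an open condition, the system has at least $D$ isolated solutions.
The multihomogeneous B\'ezout theorem \cite[Chapter 8]{SW} bounds the number of isolated solutions of such a system by $\binom{S+n}S$.
Hence
\[
D\le\binom{S+2Sm}S\le[e(2m+1)]^S .
\]

Next we use two classical volume estimates for a complex variety of dimension $k$ and degree $D$ \cite{chirka}.
Let $v_k$ be the volume of the unit ball in $\mathbb C^k$.
The $2k$-dimensional volume of the variety inside a ball of radius $t$ is at most $Dv_kt^{2k}$.
It is at least $v_kt^{2k}$ if the centre of the ball lies on the variety (Lelong's inequality).

Consider points of $\mathcal Y$ of norm at most $R$, with mutual distances greater than $2r$.
The balls of radius $r$ around them are disjoint and lie in a ball of radius $R+r$.
There are thus at most $D(1+R/r)^{2k}$ such points.
A maximal family of this kind, among the matrices in the lemma, gives the centres of the required cover.

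\section*{Appendix 3}

In this appendix we prove Lemma \ref{rare}.
We reveal enough information to predict $a\cdot b$ without knowing $a$, while keeping the two profiles independent.
The random separation of the supports is inspired by the disjointness protocol of \cite{HW}, and the use of a net by \cite{KNR}.
We may assume that $P$ is large.

We rely on two results.
The first is Haussler's bound \cite{haussler}.
A class of $[0,1]$-valued functions of pseudo-dimension at most $s$ has, for every probability measure and $0<\varepsilon\le1$, an $\varepsilon$-net in $L^1$ of size at most $e(s+1)(2e/\varepsilon)^s$.
This applies to linear forms in at most $s$ variables composed with a fixed monotone function.

The second is due to Rao and Yehudayoff \cite{RY}.
If $x$ is uniform on a set of $\lceil2^{0.6P}\rceil$ points of $\{\pm1\}^P$, then $\max_t\Pr(x\cdot y=t)\le C/\sqrt P$ for all but $2^{P/2}$ vectors $y\in\{\pm1\}^P$.
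A distribution whose point masses are at most $2^{-0.7P}$ is a mixture of such uniform distributions.
Hence, for independent $x,y$ with point masses at most $2^{-0.7P}$,
\begin{equation}\label{anti}
\E_y\max_t\Pr\nolimits_x(x\cdot y=t)\le C/\sqrt P .
\end{equation}

Let $(x,a)$ and $(y,b)$ be the two profiles.
By a fixed rule, enlarge the supports of $a$ and $b$ to sets $Z_a,Z_b$ of size exactly $s$, and put $T=Z_a\cap Z_b$.
Let $p(T)$ be the probability of a given value of $T$.
By independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{half}
\sum_T\sqrt{p(T)}\le\sum_T\sqrt{\Pr(T\subseteq Z_a)\Pr(T\subseteq Z_b)}\le2^s,
\end{equation}
because $Z_a$ and $Z_b$ each have $2^s$ subsets.

Choose a set $R$ of coordinates uniformly among those that contain $Z_a\setminus T$ and avoid $Z_b$.
Given the profiles, a particular pair of disjoint sets $(T,R)$ has probability $\lambda_T=2^{-(N^2-2s+|T|)}$ if
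\[
T\subseteq Z_a\subseteq T\cup R\qquad\text{and}\qquad T\subseteq Z_b\subseteq R^c ,
\]
and probability zero otherwise.
These conditions concern the two profiles separately.
So the profiles remain independent given $(T,R)$, and $a\cdot b=a_T\cdot b_T$.

Let $f_a(b)$ be $a_T\cdot b_T$ truncated to the interval $[-30\sqrt P,30\sqrt P]$.
Compatibility implies $|f_a(b)-x\cdot y|\le1$.
For each $(T,R)$, take a net of the functions $f_a$ at $L^1$ distance $60\eta^2\sqrt P$, with respect to the conditional law of $b$.
By Haussler's bound it can be chosen of size at most $n=(C/\eta)^{2s}$.
Let $f$ be the element nearest to $f_a$, with ties broken by a fixed rule.
By Markov's inequality, outside an event of probability at most $\eta$, compatibility implies
\begin{equation}\label{predict}
|x\cdot y-f(b)|\le1+60\eta\sqrt P .
\end{equation}

The choice of $f$ depends only on $T$, $R$ and $a$.
Thus conditioning on $(T,R,f)$ restricts the original product law to a product set.
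If this set has measure $\rho$, the triple has probability $\lambda_T\rho$.
For a given $T$ there are at most $2^{N^2-|T|}n\le4^sn/\lambda_T$ triples.
By Eq.(\ref{half}),
\[
\Pr(\rho<2^{-0.2P})\le\sum_T\min\{p(T),\ 4^sn2^{-0.2P}\}\le4^s\sqrt n\,2^{-0.1P}\le2^{-0.05P},
\]
where the last step uses $s\log(e/\eta)\le c_0P$ with $c_0$ small.

For every other triple, $x$ and $y$ are conditionally independent, with point masses at most $2^{-0.7P}$.
Given also $(y,b)$, Eq.(\ref{predict}) allows at most $3+120\eta\sqrt P\le123\eta\sqrt P$ values of the integer $x\cdot y$.
By Eq.(\ref{anti}), its probability given the triple is at most $C\eta$.
The profiles are therefore compatible with probability at most $\eta+2^{-0.05P}+C\eta\le C_0\eta$.

\end{document}
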